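# How Much Throughput Must Be Lost When AI Review Precedes Human Approval?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** When coding agents, AI reviewers, and human maintainers work in series, a linear program bounds the rate of approved changes. A finite system falls short of this bound because scarce servers sometimes idle and waiting changes become obsolete. We ask how small the loss can be when the decisions that regulate a scarce pool take effect only after other services finish.

**Methodology/results:** We study open Markovian many-server networks of scale $n$ with routing, rework, and obsolescence, under nonpreemptive event-driven control. The optimal plan determines an integer $k$, its *lag*. If the plan is nondegenerate and locally stable and $k\ge1$, the minimum long-run loss is
$$(\Gamma+o(1))\,n^{k/(2k+1)} .$$
The constant $\Gamma$ is positive and finite. It is the least average cost of following a Brownian motion with a process whose $(k+1)$st derivative is bounded. Every $k\ge1$ occurs. For a two-category AI-review model we give explicit conditions under which the exponent is $1/3$ or $2/5$.

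**Managerial implications:** Under the same assumptions, holding the service mix within $O(\sqrt n)$ of the plan loses at least order $\sqrt n$. Reaching the minimum requires deliberate swings in that mix of order at least $n^{2k/(2k+1)}$.

## 1. Introduction

A team that uses coding agents needs a steady supply of changes for its maintainers. With too few, approval capacity is wasted. With too many, changes that have already consumed generation and review go stale in the queue.

Lin and Zhang (2026) model this workflow as a many-server network. Their linear program yields a *staffing map*, which says what to generate and review at each level of maintainer capacity. Their Quota Tracking policy attains the program's value when the scale $n$ tends to infinity before the horizon does. They leave the opposite order open, and they study the finite-system shortfall by simulation.

One feature of their map makes this shortfall unusual. As maintainers are added, review can pass from one category to another, and during the switch both categories may be fully reviewed. The only costless way to send more work to the maintainers is then to start more of the category that passes review more often. That decision reaches the maintainers one or two services later.

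A rough calculation suggests the consequence. In a short time $t$, randomness moves the maintainers' load by $\sqrt{nt}$. A change of admissions $k$ stages upstream moves it by at most order $nt^{k+1}$. Control catches up with noise at time $n^{-1/(2k+1)}$, when the load has strayed by $n^{k/(2k+1)}$.

Three questions follow. Does this calculation give the true minimum loss, and with what constant? How must a policy behave to attain it? Where on the staffing map does it apply?

First, Theorem 1 gives the exact leading term of the minimum loss, with the horizon sent to infinity first. It covers every nondegenerate, locally stable plan of positive lag in a general class of Markovian networks. The exponent comes from a linear-algebra calculation, and the constant from a limiting control problem.

Second, Theorem 2 shows, under the same assumptions, that a small loss requires large departures from the plan. For $k=1$, the loss is at least of order $\sqrt n$ unless its product with the average departure is at least of order $n$.

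Third, Proposition 1 verifies the assumptions on explicit priority-switch intervals. The exponent is $1/3$ when reviewers and maintainers are scarce, and $2/5$ when agents and maintainers are scarce. In the latter case, $d$ consecutive review stages give $(d+1)/(2d+3)$.

### 1.1. Literature Review

**AI workflows with scarce human capacity.** The AI-review network, its planning program, and the priority switch are due to Lin and Zhang (2026). Lykouris and Weng (2024) study learning under human congestion, and Zhou et al. (2026) study expert diagnosis and recovery over a finite horizon. We take the primitives as known and measure the long-run cost of randomness.

**Loss against a fluid bound.** Atar et al. (2011) establish fluid-scale ergodic optimality for a multiclass many-server queue. Xie et al. (2025) obtain logarithmic loss in overloaded loss networks, and Bray (2026) determines the lookahead needed to make the loss bounded in an overloaded loss system. For weakly coupled decision processes, Hong et al. (2026) obtain bounded total loss under nondegeneracy and local stability. Hong et al. (2024) show that local instability can force square-root loss in restless bandits. Our assumptions are analogues of theirs, but their nondegeneracy condition lets every binding constraint be met by an immediate action. This corresponds to lag zero. Kim and Randhawa (2018) obtain a cube-root loss in dynamic pricing, where it comes from the curvature of revenue. Our rewards are linear.

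**Tracking and delayed control.** The limit problem is a higher-order version of the bounded-velocity follower of Beneš et al. (1980), and a noisy relative of the problem of Fuller (1960). Cai et al. (2017) derive asymptotic lower bounds for tracking from time-average Brownian problems, and our lower bound follows the same general approach. Pang and Stolyar (2016) analyze a feedback rule for invited agents who arrive after a delay. The idea that zeros of a transfer matrix limit regulation is classical (Kwakernaak and Sivan 1972).

**Positioning.** To our knowledge, earlier work gives neither the limit theorem nor the tradeoff proved here. The relevant time scale is much shorter than a service time but contains many events. Neither the fluid model nor the usual many-server diffusion scaling resolves it.

Sections 2 and 3 define the network and its lag. Section 4 states the results, and Section 5 constructs the policy. All proofs are in the Appendix.

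## 2. Problem Formulation

### 2.1. Workflow

There are finitely many *buffers* $j$, *junctions* $a$, and *pools* $p$. Buffer $j$ belongs to junction $a(j)$ and is served by pool $p(j)$. A task that reaches a junction is immediately routed to one of its buffers. A completion at $j$ earns expected reward $r_j\ge0$. The task then moves to junction $a$ with probability $P_{ja}$ and otherwise exits. The network is open: under any routing, a task that is always served exits after finitely many services on average.

The *AI-review network* of Lin and Zhang has generation, review, and human pools $g,r,h$. Each category $i$ has three junctions:

- New and returned tasks enter a generation buffer.
- Generated changes enter either a review buffer or a direct approval buffer.
- Changes that pass review enter a screened approval buffer.

A generated change is defective with probability $\alpha_i$. The reviewer rejects a good change with probability $\beta_i^{I}$ and accepts a defective one with probability $\beta_i^{II}$. The pass probability and the quality of passed work are
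$$p_i=(1-\alpha_i)(1-\beta_i^{I})+\alpha_i\beta_i^{II},\qquad q_i=(1-\alpha_i)(1-\beta_i^{I})/p_i .$$
Maintainers approve exactly the good changes, and every rejection returns the task to generation. Only approvals earn reward.

### 2.2. Stochastic Model and Control Problem

At scale $n$, pool $p$ has $\lfloor nn_p\rfloor$ servers, where $n_p>0$. Tasks arrive at junction $a$ in a Poisson stream of rate $n\lambda_a$, where $\sum_a\lambda_a>0$. Service at $j$ is exponential with rate $\mu_j>0$. A task waiting at $j$ becomes obsolete at rate $\theta_j>0$. All primitives are independent, and the initial state is deterministic. Let $X_j$ and $Q_j$ count the tasks in service and waiting at $j$.

Policies are nonanticipative and nonpreemptive, and they may randomize and idle servers. They act at arrivals, completions, and obsolescences, making at most $b$ admissions per event. Here $b$ is any fixed integer at least the number of buffers.

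## 3. Steady-State Capacity Allocation

**The plan.** The planning program chooses service flows $f\ge0$:
$$V=\max\sum_jr_jf_j\quad\text{s.t.}\quad\sum_{a(j)=a}f_j\le\lambda_a+\sum_jf_jP_{ja},\qquad\sum_{p(j)=p}\frac{f_j}{\mu_j}\le n_p. \tag{1}$$
For the AI-review network this is Lin and Zhang's stationary program. Let $w_a,\pi_p\ge0$ be the dual prices, and write $w_j=w_{a(j)}$. The reduced costs are
$$\delta_j=w_j+\pi_{p(j)}/\mu_j-r_j-\sum_aP_{ja}w_a\ge0 .$$
Fix a strictly complementary optimal pair, which exists by Goldman and Tucker (1956). Thus $f_j>0$ exactly when $\delta_j=0$, and a constraint is slack exactly when its price is zero.

The *loss* of a policy is
$$G=nV-\liminf_{T\to\infty}\frac1T\,\mathbb E[\text{reward earned in }[0,T]] .$$
Let $G_n^*$ be its infimum over all policies.

**Lemma 1 (Sources of loss).** *Every policy satisfies $G=\limsup_T T^{-1}\mathbb E\int_0^T\ell\,dt$, where*
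$$\ell=\sum_p\pi_p\Big(nn_p-\sum_{p(j)=p}X_j\Big)+\sum_j\theta_jw_jQ_j+\sum_j\delta_j\mu_jX_j. \tag{2}$$

The three nonnegative terms charge for idleness, obsolescence, and service outside the plan.

**The core.** Call a pool *priced* if $\pi_p>0$ and a buffer *used* if $f_j>0$. A used buffer is *lean* if $w_j>0$ and *stocked* if $w_j=0$. Stocked buffers can hold a backlog at no cost.

The *core* $\mathcal K$ consists of the used buffers that are lean or belong to a priced pool. Let $\mathcal J$ be the set of junctions of lean buffers. Let $\mathcal P$ be the set of priced pools, assumed nonempty. A used buffer outside the core has $w_j=\pi_{p(j)}=\delta_j=0$, so it sends no tasks to $\mathcal J$. Write $x_j^*=f_j/\mu_j$.

**The lag.** For $a\in\mathcal J$, $p\in\mathcal P$, and $j\in\mathcal K$, define
$$E_{aj}=\mathbf 1\{a(j)=a\},\quad F_{aj}=\mu_j(E_{aj}-P_{ja}),\quad C_{pj}=\mathbf 1\{p(j)=p\},\quad A(s)=\begin{pmatrix}sE+F\\ C\end{pmatrix}.$$
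The binding constraints on the core read $A(0)x^*=(\lambda_{\mathcal J};n_{\mathcal P})$.

**Assumption 1 (Nondegeneracy).** $A(0)$ is square and invertible.

**Assumption 2 (Local stability).** $\det A(s)\ne0$ whenever $\operatorname{Re}s\ge0$.

Split $A(s)^{-1}=(\Psi(s)\ \ \Phi(s))$ into its junction and pool columns. Then $\Phi(0)$ is the slope of the staffing map. More generally, $\Phi(s)$ gives the change in occupancies needed to follow a capacity change proportional to $\exp(st)$. The *lag* is the integer $k$ for which
$$\Phi(s)=Ls^k+O(s^{k-1})\quad(s\to\infty),\qquad L\ne0 .$$
It is nonnegative because $C\Phi=I$. Define the planned routing fractions $S_{ja}=f_jE_{aj}/\sum_lf_lE_{al}$, and put $\Lambda=LCS$.

**Lemma 2 (Structure of the lag).** *Under Assumption 1:*

1. *The lag is zero if and only if $C$ maps $\ker E$ onto $\mathbb R^{\mathcal P}$. In the AI-review network it is positive whenever all three pools are priced.*
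2. *All eigenvalues of $FS$ have positive real part.*
3. *If $k\ge1$, then $EL=0$, $CL=0$, $\Lambda E=LC$, and $\Psi(s)=-\Lambda s^{k-1}+O(s^{k-2})$.*

Vectors in $\ker E$ describe what routing and admissions from stock can do immediately. Positive lag therefore means that some imbalance in the priced pools cannot be corrected in this way.

## 4. The Minimum Loss

### 4.1. General Networks: Exponent and Constant

Suppose $k\ge1$, and let $H$ be the range of $L$. The limit problem has three ingredients.

**Control.** Put $U=\{u\in H:u_j\ge-f_j\text{ for all }j\in\mathcal K\}$. These are changes of flow that keep all flows nonnegative. Every core coordinate occurs in a row of $E$ or $C$, and $Eu=Cu=0$ on $H$. Hence $U$ is a compact convex neighborhood of zero in $H$.

**Noise.** Let $v_a$ be column $a$ of $\Lambda$ for $a\in\mathcal J$. Put $v_a=0$ for all other junctions and for the exit. Define
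$$\Sigma=\sum_a\lambda_av_av_a^\top+\sum_{j\in\mathcal K}f_j\sum_aP_{ja}(v_a-v_{a(j)})(v_a-v_{a(j)})^\top,$$
where the inner sum includes the exit.

**Cost.** Let $h_p=\min\{\theta_jw_j:j\in\mathcal K,\ p(j)=p\}$, and put
$$g(y)=\sum_{p\in\mathcal P}(h_py_p^++\pi_py_p^-),\qquad\hat g(x)=\min\{g(y):Ly=x\}.$$
Let $\mathcal P_0$ be the set of priced pools that contain a stocked buffer. Their columns of $L$ vanish, because $\Lambda E=LC$. For the other priced pools $h_p>0$. Thus $\hat g$ is convex, positively homogeneous, and comparable to $|x|$ on $H$.

Consider the system
$$d\xi_0=\xi_1\,dt+dB,\qquad d\xi_l=\xi_{l+1}\,dt\quad(1\le l<k),\qquad d\xi_k=u\,dt, \tag{3}$$
with each $\xi_l$ in $H$. In a *stationary solution*, $B$ is a Brownian motion with covariance $\Sigma$ in some filtration, $u$ is progressively measurable with values in $U$, and $\xi$ is adapted and stationary. Define
$$\Gamma=\inf\{\mathbb E\,\hat g(\xi_0(0)):\xi\text{ is a stationary solution}\}. \tag{4}$$

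**Theorem 1 (Exact asymptotic loss).** *Suppose Assumptions 1 and 2 hold and $k\ge1$. Then $0<\Gamma<\infty$ and*
$$\lim_{n\to\infty}\frac{G_n^*}{n^{k/(2k+1)}}=\Gamma .$$

In particular, the planning bound is attainable to first order on these instances with the horizon sent to infinity before the scale.

To describe the policies that come close to the minimum, define the *swing*
$$D=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_{j\in\mathcal K}|X_j(t)-nx_j^*|\,dt .$$

**Theorem 2 (Loss–swing tradeoff).** *Under the assumptions of Theorem 1 there is $c>0$ such that, for all large $n$, every policy satisfies*
$$G\ge c\sqrt n\qquad\text{or}\qquad G^{2k-1}D\ge cn^k .$$
*Hence $G=O(G_n^*)$ requires $D=\Omega(n^{2k/(2k+1)})$. Policies that eventually keep $X_j\le nx_j^*+O(\sqrt n)$ at every core buffer have $G=\Omega(\sqrt n)$.*

The last statement covers fixed reservations at the planned levels, as in the stabilization mode of Quota Tracking.

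### 4.2. Two Categories: The Priority Switch

Take two categories with a common approval value $r>0$ and common $\alpha,\mu_g,\mu_r,\mu_h$. As in Lin and Zhang's priority-switch proposition, assume $\lambda_i\ge\mu_g(1-\alpha)n_g$, $q_i>1-\alpha$, and $\beta_i^I>0$. Put $\eta_i=\beta_i^I/(1-p_i)$. Suppose that reviewer 1 filters better and reviewer 2 causes less rework, meaning $q_1>q_2$ and $\eta_1>\eta_2$.

**Proposition 1 (Loss during the switch).** *In this setting $p_1<p_2$. Consider either of two cases.*

1. *Scarce review: $\mu_rn_r<\mu_gn_g$ and $\beta_2^I+\beta_2^{II}<\beta_1^I+\beta_1^{II}$. Put $k=1$, $\bar f=\mu_rn_r$, and $\vartheta=\mu_r\mu_h$.*
2. *Ample review: $\mu_rn_r>\mu_gn_g$. Review has $d\ge1$ consecutive stages, each with rate $\mu_r$ and its own pool of capacity $n_r$, and the last stage gives the verdict. Put $k=d+1$, $\bar f=\mu_gn_g$, and $\vartheta=\mu_g\mu_r^d\mu_h$.*

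*Let $n_h^-=p_1\bar f/\mu_h$ and $n_h^+=p_2\bar f/\mu_h$. For every $n_h\in(n_h^-,n_h^+)$, Assumptions 1 and 2 hold, the lag is $k$, and*
$$G_n^*\sim\gamma\left(\frac{(2\mu_hn_h)^{k+1}\,n^k}{\vartheta}\right)^{1/(2k+1)} .$$
*Here $\gamma$ is the value of (4) for a standard scalar Brownian motion, controls in $[n_h^--n_h,\ n_h^+-n_h]$, and cost $\bar hx^++\chi x^-$, where*
$$\chi=\mu_hr\,\frac{p_2q_2-p_1q_1}{p_2-p_1},\qquad\bar h=\min_i\theta_{h_s,i}\,(rq_i-\chi/\mu_h),$$
*and $\theta_{h_s,i}$ is the obsolescence rate at screened approval.*

The original network has $d=1$, so its two cases have exponents $1/3$ and $2/5$. Further review stages push the exponent toward $1/2$, although every review pool has spare capacity.

## 5. Load Tracking

The policy runs a controller for (3) on the noise it observes. It converts the controller's output into moving occupancy targets and follows those targets at each event. Put
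$$\tau=n^{-1/(2k+1)},\qquad\varepsilon=n\tau^{k+1}=\sqrt{n\tau},\qquad\sigma=n^{-1/(2k)},\qquad m=(n^2\sigma\tau)^{1/4}.$$
Thus $\varepsilon=n^{k/(2k+1)}$, and $\sqrt{n\sigma}\ll m\ll\varepsilon$ by powers of $n$.

**Lemma 3 (A robust controller).** *If $\Gamma<\infty$, the following holds for every $\Gamma'>\Gamma$. In any case it holds for some finite $\Gamma'$. There are $\nu,\delta,K>0$ and a causal rule that maps an $H$-valued path $\tilde B$ to a control in $(1-\nu)U$. The solution of (3) driven by $\tilde B$ from $\xi(0)=0$ has two properties.*

1. *Suppose $\tilde B$ is a martingale plus a drift of rate at most $\delta$, its jumps are at most $\delta$, and its predictable covariance rate is within $\delta$ of $\Sigma$. Then $\mathbb E\int_0^t\hat g(\xi_0)\,ds\le\Gamma't+K$ for all $t$.*
2. *Suppose $\beta\ge1$ and $|\tilde B(t)-\tilde B(s)|\le\beta(1+\sqrt{t-s})+\delta(t-s)$ for $0\le s\le t\le t_1$. Then $|\xi|\le K\beta^{k+1}$ on $[0,t_1]$.*

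### 5.1. Policy

The policy works in cycles, each consisting of a start-up of length $2\log^2n$ and an operating period of length $n$. A *retired* task is one that will never be admitted. Tasks in a buffer are exchangeable, so retirement can be implemented by a counter under first-come-first-served. Let $\varphi_a=\lambda_a+\sum_jf_jP_{ja}$.

**Start-up.** Admit nothing for time $\log^2n$, and then retire every task present. Put $\varrho=n^{-1/2}\log^2n$. For the next $\log^2n$ time units, a task reaching $a$ goes directly into service at its used buffer $j$ with probability $(1-\varrho)f_j/\varphi_a$. With the remaining probability it is retired if $w_a>0$, and it waits in a uniformly chosen buffer of $a$ if $w_a=0$.

**Targets.** Reset time to zero and ignore retired tasks. For $j\in\mathcal K$, put
$$z_j=X_j+Q_j\mathbf 1\{j\text{ is lean}\}-nx_j^*. \tag{5}$$

Choose a Lipschitz map $y^*:H\to\mathbb R^{\mathcal P}$ with $Ly^*(x)=x$, $g(y^*(x))=\hat g(x)$, and $y_p^*=0$ for $p\in\mathcal P_0$. To construct it, triangulate the cones on which $\hat g$ is linear, choose such minimizers on the rays, and interpolate linearly. Let $L^+$ be a right inverse of $L$ on $H$. Let $\phi_\sigma$ be a fixed smooth probability density rescaled to $[\sigma/2,\sigma]$.

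Define the following processes, all zero at negative times:
$$\begin{aligned}
&z^\circ=\Phi(d/dt)(R_1+R_2),\qquad N=E(z-z^\circ),\qquad W(t)=CS\,[N(t)-\exp(-t)N(0)],\\
&\tilde B(t)=LW(\tau t)/\varepsilon,\qquad R_1(t)=\varepsilon L^+(\xi_0-\tilde B)(t/\tau),\qquad R_2=\phi_\sigma*J,\\
&J(t)=\varepsilon y^*(\xi_0(t/\tau))-m(1-\exp(-t))\mathbf 1_{\mathcal P_0}-W(t)-R_1(t).
\end{aligned} \tag{6}$$
Here $(\xi,u)$ is the output of Lemma 3 for $\tilde B$. The polynomial part of $\Phi$ acts by differentiation, and the rest acts by causal convolution. The definitions are not circular, because $R_1$ and $R_2$ depend only on the past.

In (6), $W$ is the observed disturbance to pool loads. The term $R_1$ offsets its slowest-responding component. The term $R_2$ moves the remaining imbalance to the cheapest pools.

The tracking error is
$$e=z-z^\circ-SN-\exp(-t)(I-SE)z(0). \tag{7}$$
It satisfies $e(0)=0$ and $Ee=0$. For used buffers outside the core, put $u_j=0$ and $e_j=X_j-nx_j^*-\exp(-t)(X_j(0)-nx_j^*)$.

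**Routing and admission.** At an event at time $t$, use the values of $e$ and of $u(t/\tau)$ just before the event.

- At $a\in\mathcal J$, select a used buffer with smallest $e_j$. Route to each other used buffer with probability $(f_j+u_j-\nu f_j/2)/\varphi_a$, and otherwise to the selected one.
- At other junctions, route in proportion to $f$, or arbitrarily if no buffer is used.
- At each stocked buffer with $e_j<0$, admit one task.
- Serve lean buffers without idling. In each priced pool outside $\mathcal P_0$, give last priority to a buffer attaining $h_p$.

If the start-up fails or a safeguard listed in Appendix A.5 is triggered, admissions stop until the next cycle.

### 5.2. Performance Guarantee

**Proposition 2 (Attainment).** *Under the assumptions of Theorem 1, Load Tracking with the controller of Lemma 3 has loss at most $(\Gamma'+o(1))\varepsilon$.*

The policy admits at most one task per buffer per event, so it belongs to the class of Section 2.2.

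## 6. Conclusion

The slope of the staffing map is the value of $\Phi$ at zero. For a nondegenerate, locally stable plan of positive lag, the behavior of the same matrix at infinity determines the leading term of the unavoidable loss. A review stage with spare capacity has price zero in the plan, yet it can change the order of that loss.

We have not treated lag zero, degenerate plans, failure of local stability, or nonexponential services. The constant is characterized by (4), for which we have no closed form. Load Tracking is an asymptotic construction, and its performance in small systems remains to be studied.

## Appendix. Proofs

Constants $c,K>0$ do not depend on $n$ and may change between lines. We use the martingale functional central limit theorem in the following form. Martingales whose jumps vanish uniformly, and whose predictable covariations converge in probability to $\Sigma t$, converge to Brownian motion with covariance $\Sigma$ (Ethier and Kurtz 1986, Theorem 7.1.4).

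### A.1. Proofs of Lemmas 1 and 2

*Lemma 1.* The number of tasks in excess of the total number of servers is dominated by an $M/M/\infty$ queue with arrival rate $n\sum_a\lambda_a$ and service rate $\min_j\theta_j$. So the population has moments bounded in time, and its second moment is eventually $O(n^2)$.

By strong duality and the definition of $\delta_j$, the drift of $\sum_jw_j(X_j+Q_j)$ is
$$n\sum_a\lambda_aw_a+\sum_j\mu_jX_j\Big(\sum_aP_{ja}w_a-w_j\Big)-\sum_j\theta_jw_jQ_j=nV-\sum_jr_j\mu_jX_j-\ell .$$
Take expectations and average over time. ∎

*Lemma 2, Part 1.* If $k=0$, then $E\Phi(\infty)=0$ and $C\Phi(\infty)=I$, so $C$ maps $\ker E$ onto $\mathbb R^{\mathcal P}$. Conversely, that property makes the square matrix $(E;C)$ invertible, and then $A(s)^{-1}$ is bounded at infinity.

Suppose all three pools of the AI-review network are priced. The equations $\delta_j=0$ show that a generated change is worth strictly more than a task awaiting generation, and then that a passed change has positive value. So every used review or approval buffer is lean. Their junctions contain no generation buffer. Hence $(Cv)_r+(Cv)_h=0$ for all $v\in\ker E$, and $k\ge1$.

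*Part 2.* The matrix $-(FS)^\top$ generates a Markov chain on $\mathcal J$, killed on leaving $\mathcal J$. Openness makes this chain transient.

*Part 3.* Comparing leading coefficients in $(sE+F)\Phi=0$ and $C\Phi=I$ gives $EL=CL=0$. Next,
$$\Psi(s)(sE+F)+\Phi(s)C=I. \tag{8}$$
Since $ES=I$, multiplying by $S$ gives $\Psi=(S-\Phi CS)(sI+FS)^{-1}$. This yields the expansion of $\Psi$. The coefficient of $s^k$ in (8) then gives $\Lambda E=LC$. ∎

We also record that $\Sigma\ne0$ when $k\ge1$. Otherwise $v_{a(j)}=v_a$ along every possible transition from a core buffer. By openness, such transitions lead out of $\mathcal J$ from any of its junctions. This forces $\Lambda=0$ and hence $LC=0$. Since $C$ has full row rank, it contradicts $L\ne0$.

### A.2. State Equations for an Arbitrary Policy

**Reduction to stationarity.** Fix $n$ and a policy, and take horizons along which the limit superior in Lemma 1 is attained. The time-averaged state distributions are tight, and $\ell$ is uniformly integrable. Pass to a subsequence on which these distributions converge, together with the average frequency of each triple (state, event, response).

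The limits satisfy flow balance at every state. They therefore define a nonexplosive stationary Markov chain with the original event rates and admissible randomized responses. It satisfies $\mathbb E\ell=G$ and $\sum_{\mathcal K}\mathbb E|X_j-nx_j^*|\le D$. We use this chain, indexed by $t\in\mathbb R$, here and in A.3.

**Balance equations.** Define $z$ by (5). For $p\in\mathcal P$, let $Y_p$ be the number waiting at lean buffers of $p$, minus $nn_p-\sum_{p(j)=p}X_j$. Then $Y-Cz$ counts tasks in service at unused buffers. By (2) and strict complementarity,
$$\hat g(LY)\le g(Y)\le\ell,\qquad|Y|+|Cz|+\sum_{j\text{ lean}}Q_j\le K\ell. \tag{9}$$

Call a process *minor* if its expected total variation per unit time is at most $KG$. The process $Y-Cz$ is minor, because in stationarity each unused buffer has admission and completion rates $\mu_j\mathbb EX_j=O(G)$. Counting tasks at the junctions in $\mathcal J$ gives
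$$d(Ez)=-Fz\,dt+dM+d\Delta. \tag{10}$$
Here $M$ is the compensated sum of jumps due to external arrivals and core completions. Its total intensity is at most $Kn$.

The process $\Delta$ is minor. It collects drift terms proportional to lean queues, obsolescence at lean buffers, tasks coming from unused buffers, and tasks routed to unused buffers of $\mathcal J$. Such a buffer receives tasks at rate $\mu_j\mathbb EX_j+\theta_j\mathbb EQ_j$. This is $O(G)$ because $\delta_j$ and $w_j$ are positive.

**The integrator chain.** Expand $\Psi=\sum_i\Psi_is^i$ and $\Phi=\sum_i\Phi_is^i$ at infinity. Equation (8) gives
$$\Psi_iF=\mathbf 1\{i=0\}I-\Psi_{i-1}E-\Phi_iC .$$
Define
$$\zeta_0=LY,\qquad\zeta_l=-\Psi_{k-1-l}Ez\quad(1\le l<k),\qquad\zeta_k=z-\Psi_{-1}Ez .$$
By Lemma 2, $\zeta_0$ differs from $-\Psi_{k-1}Ez$ by a minor process. Substitution in (10), together with (9), yields
$$d\zeta_l=\zeta_{l+1}\,dt-\Psi_{k-1-l}\,dM+d\Delta_l\qquad(0\le l<k), \tag{11}$$
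where each $\Delta_l$ is minor. The martingale term for $l=0$ is $\Lambda\,dM$.

### A.3. Lower Bounds

**Claim: $\liminf_nG_n^*/\varepsilon\ge\Gamma$.** Consider policies along a subsequence on which $G/\varepsilon$ has a finite limit.

*Step 1: $\mathbb E|z|=o(n)$.* Let $\phi$ be a smooth probability density on $[0,h]$. By Assumption 2, $A(s)^{-1}$ and its derivatives grow at most polynomially on the imaginary axis. Fourier inversion therefore gives Schwartz matrix functions satisfying $-\psi_1'E+\psi_1F+\psi_2C=\phi I$. By (10),
$$\int\phi z\,dt=\int\psi_1\,(dM+d\Delta)+\int\psi_2Cz\,dt .$$
The right side has $L^1$ norm at most $K_h(\sqrt n+G)$. Also $\mathbb E|z(t)-z(0)|\le Kn|t|$, since each event moves $z$ by a bounded amount. Hence $\limsup_n\mathbb E|z|/n\le Kh$ for every $h>0$.

*Step 2: tightness.* Put
$$\xi_l^n(t)=\frac{\zeta_l(\tau t)}{n\tau^{k+1-l}},\qquad B^n(t)=\frac{\Lambda M(\tau t)}{\varepsilon}.$$
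Step 1 and (9) give $X_j/n\to x_j^*$ in $L^1$ on the core. So $B^n$ converges to Brownian motion with covariance $\Sigma$.

After scaling, the minor terms in (11) are $O(\tau)$ and the martingale terms with $l\ge1$ are $O(\tau^l)$. These bounds hold in $L^1$, uniformly on compact time intervals. The process $\xi_k^n$ has jumps $O(1/(n\tau))$. They occur at rate $O(n\tau)$, both in mean and with probability tending to one. Its increments are therefore tight, with Lipschitz limits.

It follows that $\xi_0^n(t)-\sum_{l\le k}\xi_l^n(0)t^l/l!$ is bounded in $L^1$, uniformly over $t\in[0,1]$. By (9), so is $\xi_0^n(t)$. All norms on polynomials of degree $k$ are equivalent, so $\xi^n(0)$ is bounded in $L^1$. Thus $(\xi^n,B^n)$ has a continuous subsequential limit $(\xi,B)$.

*Step 3: identification.* The limit $\xi$ is stationary and satisfies (3) with $u=\dot\xi_k$. The martingales $B^n$ have bounded second moments on compact intervals. So $B$ is a martingale, and hence a Brownian motion, in the filtration of $(\xi,B)$. Since $\xi_0$ and $B$ lie in $H$, so do all $\xi_l$ and $u$.

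The coordinate $z_j$ decreases only through completions and obsolescence at a lean buffer. On the scale of $\xi_k^n$, completions converge to $f_jt$ and obsolescence vanishes. Increments of $Ez$ also vanish on that scale, by (10) and Step 1. Hence $u_j\ge-f_j$, so $u\in U$.

Fatou's lemma and (9) now give $\Gamma\le\mathbb E\hat g(\xi_0(0))\le\lim G/\varepsilon$. ∎

**Positivity of $\Gamma$.** In a stationary solution, take the $(k+1)$st difference of $\xi_0$ with step $h$. Since $\Sigma\ne0$ and $u$ is bounded,
$$c\sqrt h\le2^{k+1}\,\mathbb E|\xi_0(0)|+Kh^{k+1}.$$
A small fixed $h$ bounds $\mathbb E|\xi_0(0)|$ away from zero. ∎

**Proof of Theorem 2.** By the preceding results we may assume $1\le G\le c_1\sqrt n$, for a small constant $c_1$. Taking expectations in (9) and (10) gives $A(0)\mathbb Ez=O(G)$. Hence
$$\mathbb EX_j=nx_j^*+O(G)\qquad(j\in\mathcal K). \tag{12}$$
For $nh\ge1$, it follows that $\mathbb E|\Lambda M(h)|^2\ge cnh$. The bounds on jumps and intensity give $\mathbb E|\Lambda M(h)|^4\le K(nh)^2$. By Hölder's inequality, $\mathbb E|\Lambda M(h)|\ge c\sqrt{nh}$.

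Integrating (11) shows that, for $t\le1$,
$$\mathbb E\Big|\zeta_0(t)-\sum_{l<k}\zeta_l(0)\frac{t^l}{l!}-\Lambda M(t)\Big|\le K\big(G+t^kD+t\sqrt{nt}\big).$$
Take the $k$th difference with step $h$, which removes the polynomial. In the difference of $\Lambda M$, the last increment has coefficient one and conditional mean zero. That difference therefore has $L^1$ norm at least $\frac12\mathbb E|\Lambda M(h)|$. Since $\mathbb E|\zeta_0|\le KG$, there are constants $h_0>0$ and $K_0\ge1$ such that
$$\sqrt{nh}\le K_0(G+h^kD)\qquad(1/n\le h\le h_0).$$
The choice $h=4K_0^2G^2/n$ lies in this range when $c_1$ is small. It gives $G\le h^kD$, which is the stated inequality.

Finally, suppose $X_j\le nx_j^*+O(\sqrt n)$ on the core. By (12), the stationary chain has swing $O(\sqrt n)$. Applying the inequality to that chain gives $G\ge c\sqrt n$. ∎

### A.4. Proof of Lemma 3

Define
$$\Theta(\xi)=\sum_{l=0}^k|\xi_l|^{(k+2)/(k+1-l)},\qquad\rho(\xi)=\Theta(\xi)^{1/(k+2)} .$$
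The function $\Theta$ is convex. The controller proceeds in steps. It takes a *recovery step* when $\rho>\rho_0$ and a *regular step* otherwise, for a threshold $\rho_0\ge1$ chosen below.

*Step 1: steering.* Suppose $\rho(\xi)\le\rho$. Consider the polynomial of degree at most $2k+1$ whose derivatives of orders $0,\dots,k$ equal $\xi_0,\dots,\xi_k$ at time zero and vanish at time $\kappa\rho$, where $\kappa\ge1$. Its $l$th derivative is $O(\kappa^{k-l}\rho^{k+1-l})$. In particular its $(k+1)$st derivative is $O(1/\kappa)$. So for any $\nu>0$, a control in $\nu U$ brings the noiseless system to zero in time $O_\nu(\rho)$.

*Step 2: recovery steps.* Apply this steering control with values in $U/2$. The final state is $(\Delta\tilde B,0,\dots,0)$, where $\Delta\tilde B$ is the increment over the step. Under the hypothesis of Part 1, with $\delta\le1$, the supremum of the input increment over the step has second moment at most $K\rho^2$.

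The expected cost is therefore at most $K_1\rho^{k+2}/2$, with $K_1$ independent of $\rho_0$. The expected final value of $\Theta$ is at most $K\rho^{3/2}$. Choose $\rho_0$ so large that, conditionally on the past,
$$\mathbb E[\text{cost}+K_1\Theta(\text{end})]\le K_1\Theta(\text{start}). \tag{13}$$

*Step 3: a tail bound.* Suppose $\Gamma<\Gamma'$, and take a stationary solution of cost below $\Gamma'$. The rescaling $\xi_l(t)\mapsto\kappa^{1/2-l}\xi_l(t/\kappa)$ preserves the law of $B$. It multiplies the cost by $\kappa^{1/2}$ and the control by $\kappa^{-k-1/2}$. Taking $\kappa$ slightly above one, we may assume that $u\in(1-2\nu)U$ for some $\nu\in(0,1/2)$, with cost $\Gamma_1<\Gamma'$.

Taylor's formula and equivalence of norms on polynomials give, for $h>0$,
$$\sum_l|\xi_l(0)|h^l\le Kh^{k+1}+\frac Kh\int_0^h\big(|\xi_0(t)|+|B(t)|-h^{k+1}\big)^+dt .$$
The last term has expectation tending to zero as $h\to\infty$, because $\xi_0$ is stationary and integrable. Markov's inequality gives $\mathbb P(\rho(\xi(0))>h)=o(h^{-k-1})$. Integrating this tail yields
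$$\mathbb E\min\{\rho(\xi(0)),h\}^{k+2}=o(h). \tag{14}$$

*Step 4: regular steps.* Choose $R$ so that $\Omega_0=\{\rho(\xi(0))\le R\}$ satisfies $\Gamma_2:=\Gamma_1/\mathbb P(\Omega_0)<\Gamma'$. On $\Omega_0$, for $T\ge R$,
$$\rho(\xi(T))\le K\big(T+|B(T)|^{1/(k+1)}\big).$$
Stationarity, (14), and Gaussian tails imply $\mathbb E[\Theta(\xi(T))\mid\Omega_0]=o(T)$.

Condition on $\Omega_0$, which leaves $B$ Brownian. Replace $(\xi,u)$ by its conditional expectation given the path of $B$. The result solves (3) from a deterministic state $\bar\xi$. Its control lies in $(1-2\nu)U$, and it is adapted to $B$ because future increments of $B$ are independent of the past. By Jensen's inequality,
$$\mathbb E\Big[\int_0^T\hat g(\xi_0)\,dt+K_1\Theta(\xi(T))\Big]\le\Gamma_2T+o(T).$$

To start from any state with $\rho\le\rho_0$, add a steering control in $\nu U$ that removes the difference from $\bar\xi$. Its duration and additional cost are bounded independently of $T$. Fix $T\ge1$ so large that the resulting bound is strictly below $\Gamma'T$.

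Approximate the adapted control in $L^2$ by a step process whose values are continuous functions of finitely many earlier values of $B$. Projection keeps these values in $(1-2\nu)U$, and a close approximation preserves the strict inequality. This defines the regular step.

The bracketed quantity is now continuous in the starting state and in the input path under the uniform norm. It is at most $K(1+\sup|B|^{3/2})$. The martingale central limit theorem and uniform $L^2$ bounds show that, for small enough $\delta$,
$$\mathbb E[\text{cost}+K_1\Theta(\text{end})]\le\Gamma'T \tag{15}$$
for every input allowed in Part 1 and every starting state with $\rho\le\rho_0$. Indeed, a violating sequence with $\delta\to0$ would have a Brownian limit that contradicts the strict inequality. The hypotheses on the input survive conditioning at a stopping time, so (15) also holds conditionally on the past.

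If $\Gamma=\infty$, take $T=1$ and $u=0$ for the regular step. Then (15) holds for some finite $\Gamma'$.

*Step 5: conclusion.* Sum (13) and (15) over the steps that begin before time $t$. Every step lasts at least one time unit, and at most $t/T+1$ of them are regular. The terms in $\Theta$ telescope, which proves Part 1.

For Part 2, a regular step ends with $\rho\le K\beta$. A recovery step that starts with $\rho\le\bar\rho$ ends with $\rho^{k+1}\le K(\beta\sqrt{\bar\rho}+\bar\rho)$. Since $k\ge1$, induction bounds $\rho$ at all endpoints by $\bar\rho=K'\beta$, for a large constant $K'$. Step 1 then gives $|\xi|\le K\beta^{k+1}$ between endpoints. ∎

### A.5. Proofs of Proposition 2 and Theorem 1

The notation $\tilde O$ hides powers of $\log n$. An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$.

Bernstein's martingale inequality and a union bound over a grid of mesh $1/n$ give the following fact. A compensated counting process $M$ of intensity $O(n)$ satisfies, with overwhelming probability,
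$$|M(t)-M(s)|\le\log^2n\,\big(1+\sqrt{n(t-s)}\big)\qquad(0\le s\le t\le n). \tag{16}$$

We use (16) through an *excursion bound*. Suppose a process starts at or below zero, has bounded jumps, and has drift at most $-cn$ while positive. Suppose its remaining terms are martingales obeying (16) or are $\tilde O(1)$. Then the process stays below $\tilde O(1)$, because an excursion of age $h$ has height at most $\tilde O(1+\sqrt{nh})-cnh$.

*Step 1: start-up.* With overwhelming probability, all servers are free after the first half of the start-up. Until a pool fills, the second half is an infinite-server network started empty. Each $X_j$ is then Poisson.

By openness, the thinned flows are $f-O(\varrho)$ and at most $(1-\varrho)f$. The means increase exponentially fast to their stationary values. Poisson tail bounds show that, with overwhelming probability, no pool fills and the start-up ends with
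$$-\tilde O(\sqrt n)\le X_j-nx_j^*\le-\sqrt n$$
at every used buffer. Junctions with $w_a=0$ are slack, so every stocked queue also holds at least $cn$ tasks. The start-up *fails* if any of these properties is violated.

*Step 2: safeguards.* Stop the operating period when one of the following first occurs:

1. $|e|$ or a lean queue exceeds $\sqrt n$.
2. A stocked queue empties.
3. A pool that is unpriced or in $\mathcal P_0$ has fewer than $b$ free servers.
4. Inequality (16) fails for one of the finitely many counting processes used below.

Steps 3–5 are pathwise estimates up to this time.

*Step 3: the targets.* The identity $A(s)\Phi(s)=(0;I)$ gives $E\dot z^\circ+Fz^\circ=0$ and $Cz^\circ=R_1+R_2$. Use the balance (10), now including compensated obsolescence in $M$. Together with (7) and safeguard 1, it gives
$$dN=-FSN\,dt+\tilde O(\sqrt n)\,dt+dM .$$
Lemma 2, variation of constants, and (16) imply $N=\tilde O(\sqrt n)$. Hence $W=\tilde O(\sqrt n)$, and $W$ equals $CSM$ plus a drift of rate $\tilde O(\sqrt n)$.

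The input $\tilde B$ thus has drift $\tilde O(\sqrt\tau)$, and Part 2 of Lemma 3 gives $\xi=\tilde O(1)$. Therefore
$$R_1=\tilde O(\sqrt n),\qquad R_1^{(i)}=\tilde O(n\tau^{k+1-i})\quad(1\le i\le k),\qquad LR_1^{(k+1)}=nu .$$

The process $J$ is $\tilde O(\sqrt n)$, and it oscillates by $\tilde O(\sqrt{n\sigma})$ on intervals of length $\sigma$. Also $LJ=0$ by (6). Consequently $LR_2=0$ and
$$R_2-J=\tilde O(\sqrt{n\sigma}),\qquad R_2^{(i)}=\tilde O(\sqrt{n\sigma}\,\sigma^{-i})=\tilde O(n\sqrt\sigma)\quad(1\le i\le k).$$

By Assumption 2, the convolution kernel in $\Phi(d/dt)$ decays exponentially. We conclude that
$$z^\circ=O(n^{1-c}),\qquad\dot z^\circ=nu+O(n^{1-c}). \tag{17}$$
In particular, $X_j=nx_j^*+o(n)$ at every used buffer, and junction $a$ receives tasks at rate $n\varphi_a+o(n)$.

*Step 4: tracking.* Recall that $f_j+u_j\ge\nu f_j$ and $Eu=Cu=0$. These relations make the routing probabilities valid.

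A lean buffer with $e_j>0$ is not the selected one, since $Ee=0$. By (17), the drift of $e_j$ is then $-\nu nf_j/2+o(n)$. The excursion bound and $Ee=0$ give $e_j=\tilde O(1)$ at all lean buffers.

At a stocked buffer with $e_j>0$, the drift is $-n(f_j+u_j)+o(n)\le-cn$. If $e_j<0$, admissions occur at rate at least $n(\sum_a\lambda_a+\sum_lf_l)-o(n)$. We have $f_j+u_j\le\sum_lf_l$, by $Cu=0$ on the core and $u_j=0$ elsewhere. So the drift is at least $cn$, and again $e_j=\tilde O(1)$.

A stocked buffer receives tasks at rate at least $n(f_j+c)$, because its junction is slack. Thus $X_j+Q_j$ has drift at least $cn/2$ whenever $Q_j$ is below a small multiple of $n$. The excursion bound keeps $Q_j$ positive.

*Step 5: pool loads.* Equations (6) and (7) give
$$Cz=\varepsilon y^*(\xi_0)-m(1-\exp(-t))\mathbf 1_{\mathcal P_0}+\exp(-t)Cz(0)+\tilde O(\sqrt{n\sigma}). \tag{18}$$
Every coordinate of $Cz(0)$ is at most $-\sqrt n$. Pools in $\mathcal P_0$ therefore keep at least $m/2$ servers free. Unpriced pools keep order $n$ servers free. Lean tasks never wait in either kind of pool.

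In any other priced pool $p$, all used buffers are lean. Up to rounding, its total queue is $(Cz)_p^+=\tilde O(\varepsilon)$ and its idleness is $(Cz)_p^-$.

Let $j^*$ be the last-priority buffer of this pool. While other tasks wait, their number is $(Cz)_p-z_{j^*}+X_{j^*}$ plus a constant, and $j^*$ receives no admissions. By (7) and (17), this number has drift $-n(f_{j^*}+u_{j^*})+o(n)\le-cn$, apart from terms covered by the excursion bound. Hence all but $\tilde O(1)$ of the waiting tasks are at $j^*$.

For large $n$, these estimates rule out safeguards 1–3. Safeguard 4 is avoided with overwhelming probability. Apart from retired tasks, (2) and (18) give
$$\ell(t)\le g(Cz)+\tilde O(1)\le\varepsilon\hat g(\xi_0(t/\tau))+O(m)+\tilde O(\sqrt n)\exp(-t).$$

*Step 6: average loss.* Until the operating period stops, $\tilde B$ has jumps $O(1/\varepsilon)$, drift $o(1)$, and covariance rate $\Sigma+o(1)$. Continue it afterward by an independent Brownian motion with covariance $\Sigma$. Part 1 of Lemma 3 bounds the expected integral of $\varepsilon\hat g(\xi_0(t/\tau))$ over $[0,n]$ by $\varepsilon(\Gamma'n+K\tau)$.

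In all sufficiently late cycles, the start-up and the retired tasks cost $\tilde O(n)$ in expectation. Failures contribute $o(1)$, by the Cauchy–Schwarz inequality and the moment bound in A.1. The expected loss per cycle is thus at most $\Gamma'\varepsilon n+O(mn)+\tilde O(n)$. Dividing by the cycle length proves Proposition 2. ∎

**Proof of Theorem 1.** Proposition 2, with some finite $\Gamma'$, gives $G_n^*=O(\varepsilon)$. The lower bound in A.3 then shows that $\Gamma<\infty$. We may therefore let $\Gamma'\downarrow\Gamma$ in Proposition 2, which matches that lower bound. Positivity was proved in A.3. ∎

### A.6. Proof of Proposition 1

Put $t_i=1-\beta_i^I$. The hypotheses give $t_1/p_1>t_2/p_2>1$. Since
$$1-\eta_i=\frac{p_i}{1-p_i}\Big(\frac{t_i}{p_i}-1\Big),$$
the inequality $\eta_1>\eta_2$ forces $p_1<p_2$.

Let $\varsigma=(t_2-t_1)/(p_2-p_1)$, so that $\chi=\mu_hr(1-\alpha)\varsigma$. The number $\eta_1$ is a proper convex combination of $\varsigma$ and $\eta_2$. Hence $\varsigma>\eta_2>0$. The error condition in Case 1 is equivalent to $\varsigma>1$.

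*The plan.* Number the stages $0,\dots,k$, with service rates $\mu_0,\dots,\mu_k$. Stage 0 is review in Case 1 and generation in Case 2. Stage $k$ is screened approval. Choose stage-0 flows satisfying
$$f_1+f_2=\bar f,\qquad p_1f_1+p_2f_2=\mu_hn_h .$$
Both are positive on the stated interval. Use no direct approval. In Case 1, generate slightly more of each category than is reviewed. The arrival condition makes the generation junctions slack.

*The prices.* Give the human pool price $\chi$, and give a passed change of category $i$ the value $w_i=rq_i-\chi/\mu_h$. Then
$$p_1w_1=p_2w_2=\bar w:=rp_1p_2(q_1-q_2)/(p_2-p_1)>0 .$$
Give the junctions of stages $1,\dots,k-1$ the value $\bar w$, and the stage-0 pool the price $\mu_0\bar w$. All other prices are zero.

Used buffers have zero reduced cost. Direct approval has reduced cost $r(1-\alpha)(\varsigma-1)$ in Case 1 and $r(1-\alpha)(1-p_2)(\varsigma-\eta_2)$ in Case 2. Both are positive, so the pair is optimal and strictly complementary. The core consists of stages $0,\dots,k$ of the two categories.

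*The lag.* Eliminating the junction rows from $A(s)z=(0;y_0,y_h)$ leaves
$$z_{0,1}+z_{0,2}=y_0,\qquad(p_1z_{0,1}+p_2z_{0,2})\prod_{l=1}^k\frac{\mu_{l-1}}{s+\mu_l}=y_h .$$
Thus $\det A(s)$ is a nonzero multiple of $\prod_{l=1}^k(s+\mu_l)$, and both assumptions hold. The lag is $k$. The vector $Ly$ is supported on stage 0, where it equals
$$\frac{y_h}{(p_2-p_1)\mu_0\cdots\mu_{k-1}}\,(-1,1).$$

*The constant.* Use $y_h$ as the coordinate on $H$. We have $(p_2-p_1)f_2=\mu_h(n_h-n_h^-)$ and $(p_2-p_1)f_1=\mu_h(n_h^+-n_h)$. Hence
$$U=\vartheta\,[\,n_h^--n_h,\ n_h^+-n_h\,].$$
Only entries to and exits from the human pool contribute to the noise, so $\Sigma=2\mu_hn_h$. The cost is $\bar hx^++\chi x^-$.

Measure time in units of $(\Sigma/\vartheta^2)^{1/(2k+1)}$ and $\xi_0$ in units of $(\Sigma^{k+1}/\vartheta)^{1/(2k+1)}$. Problem (4) then becomes the problem defining $\gamma$, and Theorem 1 gives the formula. ∎
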